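\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{pro}[theo]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathfrak{H}}
\newcommand{\Zb}{\overline{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{\bf\Large Sharp lower bounds for extremes of strongly dependent Gaussian random fields with applications to Shepp statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:} Let $M(T)$ be the maximum over $[a,b]\times[0,T]$ of a standardized Gaussian field of the locally stationary type studied by Tan and Zheng. Suppose that the field is homogeneous in time and that its correlations at lag $v$ are at most $(r+o(1))/\ln v$ in absolute value. We determine how small $M(T)$ can be. If averages over a time $v$ have variance $o(1/\ln v)$, then the normalized maximum asymptotically dominates a Gumbel variable shifted by $\ln I_0(\sqrt{2r}R)-r$, where $I_0$ is the modified Bessel function and $R$ is an independent Rayleigh variable. The condition on averages always holds for Shepp statistics with stationary input. For stationary inputs of local index $\alpha\in(0,2)$ whose covariance is $C^2$ away from the origin, we show that the bound is best possible, and that the normal mixture of Gumbel laws stated by Tan and Zheng for $r>0$ never occurs. We also obtain sharp bounds that interpolate between the two laws. The key step is a convex order inequality for stationary Gaussian processes on the circle with zero integral, for which the cosine process is extremal.

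\section{Introduction}

Let $\{X(t),t\in\R\}$ be a centered Gaussian process with stationary increments, put $\sigma^2(t)=\E(X(t)-X(0))^2$, and fix $0<a<b<\infty$. The standardized Shepp statistic with input $X$ is
$$Y(s)=\max_{\tau\in[a,b]}Y(\tau,s),\qquad Y(\tau,s)=\frac{X(s+\tau)-X(s)}{\sigma(\tau)}.$$
For the extremes of this and related statistics, see Shepp (1971), Zholud (2008), Kabluchko (2011), Hashorva and Tan (2013), Tan and Yang (2015), D\c{e}bicki et al.\ (2016) and Tan (2017).

Tan and Zheng (2019) introduced a class of locally stationary fields modelled on $Y(\tau,s)$. Write $F_T$ for the distribution function of the normalized maximum of such a field over $[a,b]\times[0,T]$, and $\delta(v)$ for its largest absolute correlation at time lags of at least $v$. Precise definitions are given in Section 2. In the weakly dependent case their result is as follows.

\begin{theo}[Tan and Zheng]
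Under Assumptions {\bf A1--A2} below, if $\delta(v)\ln v\to0$, then $F_T(x)\to\Lambda(x):=\exp(-e^{-x})$ as $T\to\infty$.
\end{theo}

When $\delta(v)\ln v\to r>0$, their Theorem 2.2 states that the limit is
\begin{equation}\label{MY}
\E\exp\big(-e^{-x-r+\sqrt{2r}\N}\big),
\end{equation}
where $\N$ is standard normal. Their Proposition 3.1 gives the same formula for Shepp statistics with stationary input. The law (\ref{MY}) was found by Mittal and Ylvisaker (1975) for stationary processes with covariance asymptotic to $r/\ln t$; see also Tan et al.\ (2012). Normal limits under slower decay are due to Mittal and Ylvisaker (1975), Ho and McCormick (1999) and Li and Muirhead (2026). The first of these papers also shows that the normal limit can fail if the decay is not regular.

In these classical limit theorems, distant observations have nearly equal correlations, so that one normal variable shifts the whole sample. The increments of a stationary process cannot carry such a shift. In fact, the hypothesis $\ddot r_X(t)\ln t\to r$ of the proposition just mentioned forces $r=0$, because the covariance $r_X$ is bounded. Nevertheless, there are stationary inputs with $\delta(v)\ln v\to r>0$. How far can they move the limit law away from $\Lambda$, and can they reach (\ref{MY})?

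We answer both questions for inputs of local index $\alpha\in(0,2)$ whose covariance is $C^2$ on $(0,\infty)$. Every limit point $F$ of $F_T$ satisfies
\begin{equation}\label{intro}
\Lambda(x)\le F(x)\le\E\exp\big(-e^{-x-r}I_0(\sqrt{2r}R)\big),
\end{equation}
and neither bound can be improved, whatever the values of $a$, $b$, $\alpha$ and $r$. The right-hand side is strictly smaller than (\ref{MY}) at every $x$, and it is at most $\Lambda(x+r)$. Thus strong dependence of a stationary input lowers the normalized maximum, in distribution, by at most the constant $r$. Under (\ref{MY}) the downward shift is unbounded. In particular, for $r>0$ formula (\ref{MY}) is not a valid limit theorem under the assumptions of Tan and Zheng. We show that it remains valid as a bound, and that it is one end of a family of sharp bounds whose other end is (\ref{intro}).

The proof reduces (\ref{intro}) to an extremal problem for $\int e^{\xi(t)}dt$, where $\xi$ is a stationary Gaussian process on the circle with zero integral. The usual tool for comparing such integrals is the convexity inequality of Kahane (1985). It requires pointwise ordered covariances, and two distinct covariances with zero integral are never ordered. We use a subharmonic function instead. Such functions are a classical tool for convex integral means, see Baernstein (1974), but we have not met our inequality in the literature. The reduction itself adapts the comparison argument of Mittal and Ylvisaker (1975) and the tensor moment argument of Welch (1974) and Sidel'nikov (1974).

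Section 2 states the main results, Section 3 treats Shepp statistics, and Section 4 contains the proofs. The known results that we use are collected in the Appendix. Throughout, $\Psi$ is the tail function of $\N$, the variable $R$ is independent of $\N$ with $P(R>y)=e^{-y^2/2}$ for $y\ge0$, and $I_0(y)=\frac1{2\pi}\int_0^{2\pi}e^{y\cos\phi}d\phi$.

\section{Main Results}

Let $\{Z(p),\,p=(\tau,s)\in[a,b]\times\R\}$ be a centered Gaussian field with correlation function $\rho(p,p')$. For $\Delta=(\Delta_\tau,\Delta_s)$ put $\psi(\Delta)=|\Delta_s|^\alpha+|\Delta_\tau+\Delta_s|^\alpha$. We work with the following conditions.

\medskip
{\bf Assumption A1:} $Z$ is homogeneous in $s$ with variance $\sigma^2(\tau)>0$, and $\Zb(\tau,s)=Z(\tau,s)/\sigma(\tau)$ has a.s.\ continuous paths.

{\bf Assumption A2:} $\rho(p,p')<1$ for $p\ne p'$. For some $\alpha\in(0,2]$ and some continuous $g>0$, uniformly in $p$,
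$$\rho(p,p+\Delta)=1-g(\tau)\psi(\Delta)(1+o(1)),\qquad\Delta\to0.$$

{\bf Assumption A3:} For some $r\in[0,\infty)$, the function $\delta(v)=\sup\{|\rho(p,p')|:|s-s'|\ge v\}$ satisfies
$$\limsup_{v\to\infty}\delta(v)\ln v\le r.$$

{\bf Assumption A4:} For some $r_0\in[0,r]$,
\begin{equation}\label{A4}
\limsup_{v\to\infty}\ (\ln v)\sup_{\tau\in[a,b]}\Var\Big(\frac1v\int_0^v\Zb(\tau,s)ds\Big)\le r_0.
\end{equation}

Assumptions {\bf A1--A3} are those of Tan and Zheng, except that $\delta(v)\ln v$ need not converge. Assumption {\bf A4} always holds with $r_0=r$. Indeed, the variance in (\ref{A4}) is at most $\delta(y)+2y/v$, and we may take $y=ve^{-\sqrt{\ln v}}$.

Let $\mathcal H_\alpha=\lim_{S\to\infty}S^{-1}\E\exp\max_{t\in[0,S]}(\sqrt2B_{\alpha/2}(t)-t^\alpha)$ be the Pickands constant, where $B_{\alpha/2}$ is a standard fractional Brownian motion. Put $h(\tau)=\mathcal H_\alpha^2g(\tau)^{2/\alpha}$ and
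$$a_T=\sqrt{2\ln T},\qquad b_T=a_T+a_T^{-1}\Big[\Big(\frac2\alpha-\frac12\Big)\ln(2\ln T)+\ln\Big(\frac1{\sqrt{2\pi}}\int_a^bh(\tau)d\tau\Big)\Big].$$
(Tan and Zheng print $\ln\ln T$ in place of $\ln(2\ln T)$. The form above is the one that gives relation (\ref{norm}) below, which their proof also uses.) Define
$$M(T)=\max_{[a,b]\times[0,T]}\Zb,\qquad F_T(x)=P\big(a_T(M(T)-b_T)\le x\big),$$
and, for $0\le r_0\le r$,
$$F_{r,r_0}(x)=\E\exp\Big(-e^{-x-r+\sqrt{2r_0}\N}I_0\big(\sqrt{2(r-r_0)}R\big)\Big).$$
Thus $F_{r,r}$ is the law (\ref{MY}), and $F_{r,0}$ is the right-hand side of (\ref{intro}).

Our first theorem is the extremal property of the cosine process. The second is the resulting bound for the maximum.

\begin{theo}\label{T1}
Let $\xi$ be a centered stationary Gaussian process on $\R/2\pi\mathbb Z$ with continuous paths and variance $\varsigma^2>0$. Suppose that $\int_0^{2\pi}\xi(t)dt=0$ a.s. Then, for every convex $\varphi:(0,\infty)\to\R$,
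\begin{equation}\label{cx}
\E\varphi\Big(\frac1{2\pi}\int_0^{2\pi}e^{\xi(t)}dt\Big)\le\E\varphi\big(I_0(\varsigma R)\big).
\end{equation}
Moreover, $P(\max\xi\ge y)\ge e^{-y^2/(2\varsigma^2)}$ for $y>0$. Both are equalities when $\xi$ has covariance $\varsigma^2\cos t$.
\end{theo}

\begin{theo}\label{T2}
Under Assumptions {\bf A1--A4}, for every $x\in\R$,
\begin{equation}\label{main}
\Lambda(x)\le\liminf_{T\to\infty}F_T(x)\le\limsup_{T\to\infty}F_T(x)\le F_{r,r_0}(x).
\end{equation}
\end{theo}

{\bf Remark 2.1:} i). By Lemma \ref{mono} below, $F_{r,r_0}(x)$ is strictly increasing in $r_0$. Hence (\ref{MY}) is always an asymptotic upper bound for $F_T$, and it is not a limit point if {\bf A4} holds with some $r_0<r$.

ii). Since $I_0\ge1$, we have $F_{r,0}(x)\le\Lambda(x+r)$, which is a doubly exponential left tail. For $r>0$, on the other hand, $F_{r,r}(x)\ge e^{-1}P(\sqrt{2r}\N\le x+r)$. By convergence of types, when $r_0=0$ no other choice of normalizing constants can produce (\ref{MY}) either.

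\medskip
The next example attains the upper bound in (\ref{main}).

{\bf Example 2.1:} For $\alpha\in(0,2)$ and $\gamma,\eta>0$, let
\begin{equation}\label{cov}
\varrho_{\gamma,\eta}(t)=\Big(1+\frac{\ln(1+|\eta t|^\alpha)}{\alpha\gamma}\Big)^{-1}=\int_0^\infty e^{-y}(1+|\eta t|^\alpha)^{-y/(\alpha\gamma)}dy.
\end{equation}
This is a covariance function, being a mixture of generalized Cauchy covariances, and $\varrho_{\gamma,\eta}(t)\ln t\to\gamma$. For $r>0$ and $r_0\in[0,r]$, take the unit variance field with
$$\rho(p,p+\Delta)=\frac{\varrho_{r,1}(\Delta_s)+\varrho_{r,1}(\Delta_\tau+\Delta_s)}2\cdot\frac{r_0+(r-r_0)\cos\Delta_s}r.$$
It satisfies {\bf A1--A4} with $g=1/(2\alpha r)$. Lemma \ref{explicit}, with $\vartheta(p)=(\sqrt{r_0},\sqrt{r-r_0}\,e^{is})$, gives $\delta(v)\ln v\to r$ and $F_T\to F_{r,r_0}$.

\section{Applications}

We now take $\Zb=Y$, the field of standardized increments from Section 1. The input is subject to the following condition.

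\medskip
{\bf Assumption B:} $X$ is a centered Gaussian process with stationary increments and continuous paths. The function $\sigma^2$ is positive and $C^2$ on $(0,\infty)$, and $\sigma^2(t)\sim c_Xt^\alpha$ as $t\downarrow0$, for some $c_X>0$ and $\alpha\in(0,2)$.

\begin{pro}\label{P1}
Suppose that $X$ satisfies {\bf B} and $Y$ satisfies {\bf A3}. Then {\bf A1--A4}, and hence (\ref{main}), hold with
$$g(\tau)=\frac{c_X}{2\sigma^2(\tau)},\qquad r_0=\max_{\tau\in[a,b]}\frac{\tau^2}{\sigma^2(\tau)}\cdot\limsup_{v\to\infty}\frac{\sigma^2(v)\ln v}{v^2}.$$
In particular, if $X$ is stationary, or more generally if $\sigma^2(v)=o(v^2/\ln v)$, then
$$\limsup_{T\to\infty}F_T(x)\le\E\exp\big(-e^{-x-r}I_0(\sqrt{2r}R)\big),\qquad x\in\R.$$
\end{pro}

These bounds are optimal within the class of Shepp statistics.

\begin{pro}\label{P2}
Fix $0<a<b$, $\alpha\in(0,2)$, $r>0$, $r_0\in[0,r]$ and $\varepsilon>0$. For each of the following two requirements there is an input $X$ that meets it, satisfies {\bf B}, has $\delta(v)\ln v\to r$, and is such that $F_T$ converges uniformly to a distribution function $F$:
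\begin{itemize}
\item[i)] {\bf A4} holds with $r_0$, $\sup_x|F(x)-F_{r,r_0}(x)|<\varepsilon$, and $X$ is stationary if $r_0=0$;
\item[ii)] $X$ is stationary and $\sup_x|F(x)-\Lambda(x)|<\varepsilon$.
\end{itemize}
\end{pro}

Consequently, among stationary inputs satisfying {\bf B} and $\delta(v)\ln v\to r$, the limit values of $F_T(x)$ have infimum $\Lambda(x)$ and supremum $F_{r,0}(x)$.

\medskip
{\bf Example 3.1:} Suppose that {\bf B} holds and $(\sigma^2)''(t)\ln t\to2\gamma>0$, as in Proposition 3.2 of Tan and Zheng. The covariance of increments over disjoint intervals is the integral of $\frac12(\sigma^2)''(|t-t'|)$ over their product. So Lemma \ref{explicit} applies with $\vartheta(p)=\sqrt\gamma\,\tau/\sigma(\tau)$. The limit is $\E\exp(-e^{-x}W)$, where
$$W=\Big(\int_a^b\sigma(\tau)^{-4/\alpha}d\tau\Big)^{-1}\int_a^b\sigma(\tau)^{-4/\alpha}\exp\Big(\frac{\sqrt{2\gamma}\,\tau}{\sigma(\tau)}\N-\frac{\gamma\tau^2}{\sigma^2(\tau)}\Big)d\tau.$$
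For these inputs, this formula corrects the one given in that proposition.

\section{Proofs}

\subsection{Proof of Theorem 2.1}

The theorem follows from a deterministic inequality. In this subsection $dt$ and $d\phi$ denote the uniform probability measure on the circle.

\begin{lem}\label{key}
Let $f$ be a complex polynomial with $f(0)=0$, and put $w(\phi)=\int\exp\big(\re(e^{i\phi}f(e^{it}))\big)dt$. Then, for every $c>0$,
$$\int\big(c-w(\phi)\big)_+d\phi\le\int\big(c-I_0(|f(e^{it})|)\big)_+dt.$$
\end{lem}

\textbf{Proof:} Jensen's inequality and $f(0)=0$ give $w\ge1$, so we may assume that $c>1$. Let $\mathbb D$ be the open disc $\{z:I_0(|z|)<c\}$. Let $A=\{\phi:w(\phi)\le c\}$, with measure $|A|$, and put
$$S(z)=\int_A\exp\big(\re(e^{i\phi}z)\big)d\phi,\qquad z\in\mathbb C.$$
The function $I_0(|z|)-S(z)$ is the same integral taken over the complement of $A$. Both it and $S$ are convex, and hence subharmonic.

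Let $S^*$ be the Poisson modification of $S$ in $\mathbb D$. Thus $S^*$ is continuous, equals $S$ outside $\mathbb D$, is harmonic in $\mathbb D$, and is subharmonic in $\mathbb C$; see Ransford (1995). Its value at $0$ is the mean of $S$ over $\partial\mathbb D$, which is $c|A|$.

The function $S^*(z)+\big(I_0(|z|)-S(z)\big)-c$ is subharmonic in $\mathbb D$ and vanishes on $\partial\mathbb D$. By the maximum principle it is nonpositive in $\mathbb D$. Therefore
$$S^*(z)\le S(z)+\big(c-I_0(|z|)\big)_+\qquad\text{for all }z\in\mathbb C.$$
Since $S^*\circ f$ is subharmonic,
$$c|A|=S^*(f(0))\le\int S^*(f(e^{it}))dt\le\int_Aw(\phi)d\phi+\int\big(c-I_0(|f(e^{it})|)\big)_+dt.$$
By the choice of $A$, this is the claim. \hfill$\Box$

\medskip
\textbf{Proof of Theorem 2.1:} The covariance of $\xi$ is $\sum_{j\ge1}c_j^2\cos jt$ with $\sum c_j^2=\varsigma^2$. Suppose first that the sum is finite. Then $\xi$ has the law of $\re f(e^{it})$, where $f(z)=\sum c_j(\N_j+i\N_j')z^j$ and the $\N_j,\N_j'$ are independent standard normal variables. For each $\phi$ the polynomial $e^{i\phi}f$ has the law of $f$. For each $t$ the modulus $|f(e^{it})|$ has the law of $\varsigma R$. Taking expectations in Lemma \ref{key} gives (\ref{cx}) for $\varphi(w)=(c-w)_+$.

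This extends to general $\xi$, because its partial Fourier sums $\xi_n$ satisfy $\int e^{\xi_n}dt\to\int e^\xi dt$ in $L^1(P)$. Both $\int e^\xi dt$ and $I_0(\varsigma R)$ have mean $e^{\varsigma^2/2}$. The inequalities for the functions $(c-w)_+$ therefore imply (\ref{cx}) for all convex $\varphi$.

Next apply (\ref{cx}) to $\beta\xi$ with $\varphi(w)=(1-e^{-\beta y}w)_+$, and let $\beta\to\infty$. Since $\ln I_0(z)\sim z$, we obtain $P(\max\xi<y)\le P(\varsigma R\le y)$. Finally, the process with covariance $\varsigma^2\cos t$ is $\varsigma R\cos(t-\phi)$ with an independent uniform phase $\phi$, which gives the equality case. \hfill$\Box$

\subsection{Proof of Theorem 2.2}

For a compactly supported probability measure $\mu$ on $\R^d$ and a standard normal vector $N$ in $\R^d$, put
$$W(\mu)=\int e^{\sqrt2\ip\theta N-|\theta|^2}\mu(d\theta),\qquad F_\mu(x)=\E\exp\big(-e^{-x}W(\mu)\big).$$
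We allow $d=0$, in which case $W(\mu)=1$. We shall approximate each limit point of $F_T(x)$ by some $F_\mu(x)$, and then show that $\mu$ has a rotational symmetry to which Theorem \ref{T1} applies.

\begin{lem}\label{mono}
On $0\le r_0\le r$, the value $F_{r,r_0}(x)$ is nondecreasing in $r$ and strictly increasing in $r_0$.
\end{lem}

\textbf{Proof:} Let $\mathbf B$ be a standard planar Brownian motion independent of $\N$. Put
$$\mathcal E_t(\phi)=e^{\sqrt2\re(e^{i\phi}\mathbf B_t)-t},\qquad J_t=\frac1{2\pi}\int_0^{2\pi}\mathcal E_t(\phi)d\phi=e^{-t}I_0(\sqrt2|\mathbf B_t|).$$
Then $F_{r,r_0}(x)=\E\varphi(e^{\sqrt{2r_0}\N-r_0}J_{r-r_0})$, where $\varphi(w)=\exp(-e^{-x}w)$ is strictly convex. The first claim holds because $J$ is a martingale.

For $t'>0$, the ratio $J_{t+t'}/J_t$ is an average over $\phi$ of the variables $\mathcal E_{t+t'}(\phi)/\mathcal E_t(\phi)$, with positive weights determined by $\mathbf B_t$. These variables are independent of $\mathbf B_t$, and each has the law of $e^{\sqrt{2t'}\N'-t'}$, where $\N'$ is a new standard normal variable. By the conditional Jensen inequality, replacing $J_{t+t'}$ by $J_te^{\sqrt{2t'}\N'-t'}$ strictly increases the expectation. With $t+t'=r-r_0$, this says that $F_{r,r_0}(x)<F_{r,r_0+t'}(x)$. \hfill$\Box$

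\medskip
Fix $x$ and write
$$L=\ln T,\qquad u=b_T+x/a_T,\qquad q=u^{-2/\alpha},\qquad y_T=Te^{-\sqrt L}.$$
Then $u^2\sim2L$, $\ln y_T\sim L$, and
\begin{equation}\label{norm}
Tq^{-2}\Psi(u)\int_a^bh(\tau)d\tau\to e^{-x}.
\end{equation}
Let $\omega=h/\int_a^bh$, and let $\nu_T$ be the probability measure $T^{-1}\omega(\tau)d\tau ds$ on $[a,b]\times[0,T]$. Let $\HH$ be the closed real span of the field in $L^2(P)$, and put
$$V(p)=\sqrt L\,\Zb(p)\in\HH,\qquad K(p,p')=\ip{V(p)}{V(p')}=L\rho(p,p').$$
Call a probability measure $\nu$ on $[a,b]\times\R$ \emph{spread} if $\nu\{|s-s_0|\le y_T\}\le3y_T/T$ for all $s_0$. The measure $\nu_T$ is spread. The letters $c$ and $C$ stand for positive constants that do not depend on $T$.

\begin{lem}\label{moment}
The following bounds hold as $T\to\infty$, uniformly over spread measures $\nu$, unit vectors $e\in\HH$ and orthogonal projections $\Pi$ of $\HH$.
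\begin{itemize}
\item[i)] For each integer $k\ge1$, $\int\ip Ve^{2k}d\nu\le r^k+o(1)$.
\item[ii)] The operator $Q=\int\Pi V\otimes\Pi V\,d\nu$, with operator norm $\|Q\|$, satisfies
$$\iint\ip{\Pi V(p)}{\Pi V(p')}^2d\nu\,d\nu=\tr Q^2\le\min(r^2,3r\|Q\|)+o(1).$$
\end{itemize}
\end{lem}

\textbf{Proof:} The tensor $M_k=\int V^{\otimes2k}d\nu$ satisfies
$$\|M_k\|^2=\iint K^{2k}d\nu\,d\nu\le(L\delta(y_T))^{2k}+3L^{2k}e^{-\sqrt L}\le r^{2k}+o(1).$$
Pairing it with $e^{\otimes2k}$ gives i). Since $Q=\Pi M_1\Pi$, we also have $\tr Q^2\le r^2+o(1)$.

Let $\chi,\chi'$ be independent centered Gaussian vectors in $\HH$ with covariance $Q$, and let $m_k=(2k-1)!!$. Since $\int\ip V{QV}d\nu=\tr Q^2$, the inequalities of Jensen and Cauchy--Schwarz give
$$m_k(\tr Q^2)^k\le m_k\int\ip V{QV}^kd\nu=\ip{M_k}{\E\chi^{\otimes2k}}\le\|M_k\|\big(\E\ip\chi{\chi'}^{2k}\big)^{1/2}.$$
Here $\E\ip\chi{\chi'}^{2k}=m_k\E\Theta^k$ with $\Theta=\ip\chi{Q\chi}$. The variable $\Theta$ is a weighted sum of independent squared standard normal variables, and the weights are the eigenvalues of $Q^2$. Gaussian integration by parts gives $\E\Theta^{j+1}\le(\tr Q^2+2j\|Q\|^2)\E\Theta^j$. Hence
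$$m_k^{1/k}(\tr Q^2)^2\le(r^2+o(1))(\tr Q^2+2k\|Q\|^2).$$
As $m_k^{1/k}\ge(k!)^{1/k}\ge k/3$, we get $(\tr Q^2)^2\le3r^4/k+6r^2\|Q\|^2+o(1)$. Since $k$ is arbitrary, ii) follows. \hfill$\Box$

\medskip
The next lemma says that, on average, a single coordinate of $V$ does not vary on the scale $q$.

\begin{lem}\label{local}
Fix $S>0$. Let $J=\lfloor T/(Sq)\rfloor$, $p_j=(\tau,jSq)$ and $D_j(\Delta)=V(p_j+q\Delta)-V(p_j)$. Then
$$\frac1J\sum_{j=0}^{J-1}\ip{D_j(\Delta)}e^2\to0,$$
uniformly over unit vectors $e\in\HH$, $\Delta\in[0,S]^2$ and $\tau\in[a,b-q\Delta_\tau]$.
\end{lem}

\textbf{Proof:} By {\bf A2}, uniformly in $p$ and in bounded $\Delta,\Delta'$,
\begin{equation}\label{tangent}
\|V(p+q\Delta)-V(p+q\Delta')\|^2=g(\tau)\psi(\Delta-\Delta')+o(1).
\end{equation}
Fix an integer $k$, and suppose first that $\alpha<2$. For $|i-j|<k$ and $z=(0,(i-j)S)$, (\ref{tangent}) gives
\begin{align*}
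|\ip{D_i(\Delta)}{D_j(\Delta)}|&=\tfrac12g(\tau)|\psi(z+\Delta)+\psi(z-\Delta)-2\psi(z)|+o(1)\\
&\le C(1+|i-j|)^{\alpha-2}+o(1).
\end{align*}
The sum of $\ip{D_j(\Delta)}e^2$ over $k$ consecutive indices is at most the norm of the Gram matrix of these $k$ vectors. The average in the lemma is therefore at most $Ck^{-1}\sum_{l=1}^kl^{\alpha-2}+o(1)$.

If $\alpha=2$, choose the sign so that the points $p_j\pm kq\Delta$ lie in $[a,b]\times\R$. Since $\psi$ is now a quadratic form, (\ref{tangent}) gives $\|kD_j(\Delta)\mp D_j(\pm k\Delta)\|\to0$. The uniform measures on $\{p_j\}$ and on $\{p_j\pm kq\Delta\}$ are spread for large $T$. By Lemma \ref{moment} i), the average is at most $4r/k^2+o(1)$.

In both cases we conclude by letting $k\to\infty$. \hfill$\Box$

\medskip
Given $\kappa>0$ and an integer $m$, call a \emph{box} any half-open cell $B=p_B+[0,m\kappa q)^2$ of the lattice $m\kappa q\mathbb Z^2$ that lies in $[a,b]\times[0,T]$. Write $p_B=(\tau_B,s_B)$, and let $B(p)$ be the box containing $p$. Let $\G$ be the set of points of $\kappa q\mathbb Z^2$ that belong to a box. By (\ref{norm}), $|\G|\Psi(u)$ has a finite limit, which does not depend on $m$.

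\begin{lem}\label{transfer}
For every $\varepsilon>0$ and $A<\infty$ there are $\kappa$, $m$ and $C$ with the following property. Let $d\ge0$ be fixed, and let $T\to\infty$ along a sequence. Suppose that vectors $\theta_B\in\R^d$ with $|\theta_B|\le A$ are attached to the boxes, and that the measure giving mass $\nu_T(B)$ to each $\theta_B$ converges weakly to $\mu$. Then
$$\limsup|F_T(x)-F_\mu(x)|\le\varepsilon+C\limsup\mathcal D_T,$$
where
$$\mathcal D_T=|\G|^{-2}\sum_{p,p'\in\G}\big|K(p,p')-\ip{\theta_{B(p)}}{\theta_{B(p')}}\big|.$$
\end{lem}

\textbf{Proof:} We use the functions $h_\kappa$ and $h_{\kappa,m}$ of Theorem \ref{known}.

\emph{Discretization.} Split $[0,T]$ into blocks whose length is the largest multiple of $\kappa q$ not exceeding $1$, and one shorter remainder. Apply Theorem \ref{known} i) and ii) to each block. The remainder contributes $o(1)$. So do the $o(|\G|)$ grid points that lie in no box. By (\ref{norm}),
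\begin{equation}\label{e1}
\limsup\big|F_T(x)-P(\max\nolimits_\G\Zb\le u)\big|\le e^{-x}\frac{\int_a^b(h-h_\kappa)}{\int_a^bh}.
\end{equation}

\emph{A comparison field.} Let $\Zb_B$ be independent copies of $\Zb$, independent of $N$. For $p\in B\cap\G$ put
$$Z'(p)=(1-|\theta_B|^2/L)^{1/2}\Zb_B(p)+L^{-1/2}\ip{\theta_B}N.$$
Given $N$, the boxes are independent. The condition $Z'(p)\le u$ then reads
$$\Zb_B(p)\le u+u^{-1}\big(|\theta_B|^2-\sqrt2\ip{\theta_B}N+o(1)\big),$$
uniformly in $B$. Theorem \ref{known} iii), (\ref{norm}) and dominated convergence give
$$P(\max\nolimits_\G Z'\le u)=\E\exp\Big(-e^{-x}\sum_B\nu_T(B)\frac{h_{\kappa,m}(\tau_B)}{h(\tau_B)}e^{\sqrt2\ip{\theta_B}N-|\theta_B|^2}\Big)+o(1).$$
If the ratios $h_{\kappa,m}/h$ are replaced by $1$, the expectation tends to $F_\mu(x)$. Each exponential in the sum has mean one, so
\begin{equation}\label{e2}
\limsup\big|P(\max\nolimits_\G Z'\le u)-F_\mu(x)\big|\le e^{-x}\frac{\int_a^b|h_{\kappa,m}-h|}{\int_a^bh}.
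\end{equation}

\emph{Normal comparison.} The correlation $\rho'$ of $Z'$ equals $\rho+(1-\rho)|\theta_B|^2/L$ within a box $B$, and $\ip{\theta_B}{\theta_{B'}}/L$ between distinct boxes $B,B'$. By {\bf A1--A3} and compactness,
$$1-\rho(p,p')\ge c\min(|p-p'|^\alpha,1)$$
for some $c\in(0,1/2]$. Put $\beta=c/4$. We apply Theorem \ref{berman} to $\Zb$ and $Z'$ on $\G$, and divide the pairs $p\ne p'$ into four classes.

(a) The points lie in the same box. Then $1-\rho$ and $1-\rho'$ have exact order $u^{-2}$, and $\rho'-\rho=O(u^{-4})$. Between $\rho$ and $\rho'$ we have $\varphi_u=O(u^2\Psi(u))$. These pairs contribute $O(|\G|\Psi(u)u^{-2})=o(1)$.

(b) The points lie in distinct boxes and $|p-p'|\le1$. Write $p'-p=\kappa q\mathbf i$ with $\mathbf i\in\mathbb Z^2$. For given $\mathbf i$, at most a fraction $2|\mathbf i|/m$ of the points $p\in\G$ can occur. By (\ref{joint}), these pairs contribute at most
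\begin{equation}\label{e3}
|\G|\Psi(u)\frac2m\sum_{\mathbf i\in\mathbb Z^2}|\mathbf i|\,e^{-c\kappa^\alpha|\mathbf i|^\alpha/4}.
\end{equation}

(c) The points satisfy $|p-p'|>1$ and $|s-s'|\le T^\beta$. By (\ref{joint}), the contribution is
$$O\big(|\G|\Psi(u)T^\beta q^{-2}e^{-cu^2/4}\big)=O(T^{-c/4+o(1)}).$$

(d) The points satisfy $|s-s'|>T^\beta$. Then $|\rho|,|\rho'|\le C/L$, so that $\varphi_u\le Ce^{-u^2}\le CL\Psi(u)^2$ between them. These pairs contribute at most $C(|\G|\Psi(u))^2\mathcal D_T$, where $C$ does not depend on $d$.

Choose first $\kappa$ small and then $m$ large. By dominated convergence, the bounds (\ref{e1}) and (\ref{e2}) and the limit of (\ref{e3}) then add up to less than $\varepsilon$. \hfill$\Box$

\medskip
\textbf{Proof of Theorem 2.2:} Let $T\to\infty$ along a sequence on which $F_T(x)$ converges to a number $F_\infty$. We pass to subsequences freely. Fix $\varepsilon>0$, take $\kappa$ and $m$ from Lemma \ref{transfer} with $A=\sqrt r$, and then fix $\eta>0$.

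\emph{Step 1: approximation by $F_\mu$.} Let $\Sigma=\int V\otimes V\,d\nu_T$. We may assume that, for each $j$, its $j$th largest eigenvalue converges to a number $\ell_j$. Lemma \ref{moment} gives $\sum\ell_j^2\le r^2$, so $d=\#\{j:\ell_j>\eta\}$ is finite. Let $E:\R^d\to\HH$ be the isometry whose columns are the first $d$ eigenvectors, and put
$$\Pi_d=EE^*,\qquad\theta(p)=E^*V(p).$$
By Lemma \ref{moment} i), we may assume that the law of $\theta$ under $\nu_T$ converges, with all its moments, to a measure $\mu$. For all $k$ and all unit vectors $z$ we have $\int\ip\theta z^{2k}\mu(d\theta)\le r^k$. Hence $\mu$ is supported in the ball $|\theta|\le\sqrt r$, and the distance from $\theta(p)$ to this ball tends to $0$ in $L^2(\nu_T)$.

Let $\theta_B$ be the point of the ball nearest to $\theta(p_B)$. Let $\nu_\G$ be the uniform measure on $\G$, which is spread for large $T$. The ratios $\nu_\G(B)/\nu_T(B)$ are bounded above and away from zero. By Lemma \ref{local}, uniformly over unit vectors $e$,
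\begin{equation}\label{flat}
\ip{V(p)-V(p_{B(p)})}e\to0\quad\text{in }L^2(\nu_\G)\text{ and in }L^2(\nu_T),
\end{equation}
where $p$ is restricted to the union of the boxes. Applying this to the $d$ eigenvectors, we see that $\theta(p)-\theta_{B(p)}\to0$ in both spaces. In particular, the hypothesis of Lemma \ref{transfer} holds with the measure $\mu$.

For a unit vector $e$ with $\Pi_de=0$ we have $\int\ip Ve^2d\nu_T\le\eta+o(1)$. By (\ref{flat}), $\int\ip Ve^2d\nu_\G\le C\eta+o(1)$, uniformly in $e$. With $\Pi=1-\Pi_d$,
$$K(p,p')=\ip{\theta(p)}{\theta(p')}+\ip{\Pi V(p)}{\Pi V(p')}.$$
Lemma \ref{moment} ii), applied to $\nu_\G$, now gives $\limsup\mathcal D_T\le C\sqrt\eta$. Therefore
\begin{equation}\label{approx}
|F_\infty-F_\mu(x)|\le\varepsilon+C\sqrt\eta,
\end{equation}
where $C$ may depend on $\varepsilon$ but not on $\eta$.

\emph{Step 2: $\mu$ is invariant under a torus.} Steps 2 and 3 are vacuous if $d=0$. By homogeneity, $U_y\Zb(\tau,s)=\Zb(\tau,s+y)$ defines a strongly continuous orthogonal group on $\HH$. Uniformly in $|y|\le y_T$,
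$$\|U_y\Sigma U_{-y}-\Sigma\|\le2Ly_T/T\to0.$$
Since $\ell_d>\ell_{d+1}$, the projection $\Pi_d$ is a fixed continuous function of $\Sigma$ for all large $T$. As $\|\Sigma\|$ is bounded, polynomial approximation gives $\|U_y\Pi_d-\Pi_dU_y\|\to0$. Thus the $d\times d$ matrices $O_y=E^*U_yE$ satisfy, uniformly in $|y|\le y_T$,
\begin{equation}\label{inter}
\|U_yE-EO_y\|\to0,\qquad\|E^*U_y-O_yE^*\|\to0.
\end{equation}

The sets $\{O_y:0\le y\le y_T\}$ are compact, connected and uniformly bounded, and they contain the identity. We may assume that they converge in the Hausdorff metric to a set $\mathcal C$. Then $\mathcal C$ is also connected and contains the identity. By the first part of (\ref{inter}), the elements of $\mathcal C$ are orthogonal and commute with each other. By the second part and the boundedness of $\|\Sigma\|$,
$$\theta(\tau,s+y)-O_y\theta(\tau,s)\to0\quad\text{in }L^2(\nu_T).$$
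The laws of $\theta(\tau,s+y)$ and $\theta(\tau,s)$ under $\nu_T$ differ by $O(y_T/T)$ in total variation. Hence every element of $\mathcal C$ preserves $\mu$. So does the closed group $\Gamma$ generated by $\mathcal C$. This is a compact connected abelian group of orthogonal matrices, that is, a torus (possibly trivial).

\emph{Step 3: the fixed space of $\Gamma$.} Let $z$ be a unit vector fixed by $\Gamma$. Put $e=Ez$ and $\overline U=y_T^{-1}\int_0^{y_T}U_ydy$. By (\ref{inter}), $\|U_{-y}e-e\|=\|U_ye-e\|\to0$ uniformly in $0\le y\le y_T$, so that $\|\overline U^*e-e\|\to0$. Now
$$\ip{\theta(p)}z=\ip{\overline UV(p)}e+\ip{V(p)}{e-\overline U^*e}.$$
By {\bf A4}, the first term is at most $\sqrt{r_0}+o(1)$ in absolute value, uniformly in $p$. The second tends to $0$ in $L^2(\nu_T)$. Hence $|\ip\theta z|\le\sqrt{r_0}$ for $\mu$-almost every $\theta$. Writing $\theta^0$ for the projection of $\theta$ onto the fixed space, we have shown that
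\begin{equation}\label{support}
|\theta^0|^2\le r_0,\qquad|\theta|^2\le r\qquad\mu\text{-a.s.}
\end{equation}

\emph{Step 4: the extremal inequality.} The orthogonal complement of the fixed space is an orthogonal sum of planes, on each of which $\Gamma$ acts by a nontrivial character. Identify $\Gamma$ with $(\R/2\pi\mathbb Z)^k$, so that these characters become nonzero integer vectors. Choose an integer vector orthogonal to none of them. It defines a homomorphism $t\mapsto\gamma_t$ from the circle to $\Gamma$. After identifying each plane with $\mathbb C$, with a suitable orientation, we have
$$\gamma_t(\theta^0,\theta_1,\dots,\theta_l)=(\theta^0,e^{in_1t}\theta_1,\dots,e^{in_lt}\theta_l)$$
with integers $n_j\ge1$. Put $\theta'=\theta-\theta^0$ and $\xi_\theta(t)=\sqrt2\ip{\gamma_t\theta'}N$. Since $\mu$ is invariant,
$$W(\mu)=\int e^{\sqrt2\ip{\theta^0}N-|\theta|^2}\Big(\frac1{2\pi}\int_0^{2\pi}e^{\xi_\theta(t)}dt\Big)\mu(d\theta).$$
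For fixed $\theta$, the Gaussian process $\xi_\theta$ is stationary, has zero integral and variance $2|\theta'|^2$, and is independent of $\ip{\theta^0}N$. Apply Jensen's inequality in $\theta$, and then Theorem \ref{T1} conditionally on $\ip{\theta^0}N$. Together with (\ref{support}) and Lemma \ref{mono}, this gives
$$F_\mu(x)\le\int F_{|\theta|^2,|\theta^0|^2}(x)\,\mu(d\theta)\le F_{r,r_0}(x).$$
Also $F_\mu(x)\ge\Lambda(x)$ by Jensen's inequality, since $\E W(\mu)=1$. These two bounds do not depend on $\mu$. Letting $\eta\to0$ and then $\varepsilon\to0$ in (\ref{approx}) yields $\Lambda(x)\le F_\infty\le F_{r,r_0}(x)$. \hfill$\Box$

\subsection{Proof of Propositions 3.1 and 3.2}

\textbf{Proof of Proposition 3.1:} Assumption {\bf A1} is clear. Let $Z(p)=X(s+\tau)-X(s)$. Then $Z(p+\Delta)-Z(p)$ is the difference of two increments of $X$, of lengths $|\Delta_\tau+\Delta_s|$ and $|\Delta_s|$, at a distance close to $\tau$ from each other. Their covariance is $O(|\Delta|^2)$, because $\sigma^2$ is $C^2$ on $[a/2,2b]$. With $\tau'=\tau+\Delta_\tau$, and since $\alpha<2$,
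\begin{align*}
2\sigma(\tau)\sigma(\tau')(1-\rho(p,p+\Delta))&=\E(Z(p+\Delta)-Z(p))^2-(\sigma(\tau)-\sigma(\tau'))^2\\
&=c_X\psi(\Delta)(1+o(1))
\end{align*}
uniformly in $p$. This is the expansion required in {\bf A2}.

Suppose that $\rho(p,p')=1$ for some $p\ne p'$. In the spectral representation of the increments of $X$, the variable $Y(p)$ corresponds to the Fourier transform of $\mathbf 1_{[s,s+\tau]}/\sigma(\tau)$. The difference of the transforms for $p$ and $p'$ is a nonzero entire function that vanishes almost everywhere for the spectral measure. That measure is therefore purely atomic. The covariance of $Y(\tau,\cdot)$ is then almost periodic and cannot tend to zero, contrary to {\bf A3}. This proves {\bf A2}.

Finally,
$$\int_0^vZ(\tau,s)ds=\int_0^\tau\big(X(v+t)-X(t)\big)dt,$$
and this differs from $\tau(X(v)-X(0))$ by at most $2\int_0^b\sigma(t)dt$ in $L^2(P)$. So the left-hand side of (\ref{A4}) equals the stated $r_0$. It is at most $r$, as noted after {\bf A4}. If $X$ is stationary, then $\sigma$ is bounded and $r_0=0$. \hfill$\Box$

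\medskip
The limits in our examples are computed by the following lemma. We regard $\R\times\mathbb C^n$ as a real Euclidean space.

\begin{lem}\label{explicit}
Let {\bf A1--A2} hold. Let $n\ge0$, let $\lambda_1,\dots,\lambda_n>0$ be rationally independent, and let
$$\vartheta(\tau,s)=\big(\vartheta_0(\tau),\vartheta_1(\tau)e^{i\lambda_1s},\dots,\vartheta_n(\tau)e^{i\lambda_ns}\big)\in\R\times\mathbb C^n,$$
where the $\vartheta_j$ are continuous and $\vartheta_0\ge0$. Put $v_j=|\vartheta_j|^2$. Suppose that
\begin{equation}\label{asym}
\rho(p,p')\ln|s-s'|-\ip{\vartheta(p)}{\vartheta(p')}\to0\quad\text{uniformly as }|s-s'|\to\infty.
\end{equation}
Then $\delta(v)\ln v\to\max_\tau\sum_{j=0}^nv_j(\tau)$, and $F_T(x)\to\E\exp(-e^{-x}W)$ uniformly in $x$, where
\begin{equation}\label{W}
W=\int_a^be^{\sqrt{2v_0(\tau)}\N-v_0(\tau)}\prod_{j=1}^n\Big[e^{-v_j(\tau)}I_0\Big(\sqrt{2v_j(\tau)}R_j\Big)\Big]\omega(\tau)d\tau
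\end{equation}
and the $R_j$ are independent copies of $R$, independent of $\N$.
\end{lem}

\textbf{Proof:} The upper bound for $\delta(v)\ln v$ follows from (\ref{asym}) and the Cauchy--Schwarz inequality. For the lower bound, take $\tau=\tau'$ at the maximum. The almost periodic function $t\mapsto\sum_{j\ge1}v_j(\tau)\cos\lambda_jt$ comes within any given distance of its value at $0$ on a relatively dense set, which suffices. In particular, {\bf A3} holds.

Apply Lemma \ref{transfer} with $\theta_B=\vartheta(p_B)$, noting that $\vartheta$ is bounded and uniformly continuous. By (\ref{asym}), the terms of $\mathcal D_T$ with $|s-s'|\ge y_T$ tend to zero uniformly. The others contribute $O(Le^{-\sqrt L})$. By Weyl's equidistribution theorem, the law of $\vartheta$ under $\nu_T$ converges to the law $\mu$ obtained on replacing the $\lambda_js$ by independent uniform phases. Integrating out the phases in $W(\mu)$ gives (\ref{W}). The convergence of $F_T$ is uniform because the limit is a continuous distribution function. \hfill$\Box$

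\medskip
\textbf{Proof of Proposition 3.2:} Take $n\ge1$, rationally independent $\lambda_1,\dots,\lambda_n\in(0,2/b]$, and constants $c_0\ge0$ and $c_1,\dots,c_n>0$. Let $\varrho=\varrho_{\gamma,\eta}$ be as in (\ref{cov}). Let $\zeta,X_1,\dots,X_n$ be independent centered stationary Gaussian processes with continuous paths, where $\zeta$ has covariance $\varrho(t)$ and $X_j$ has covariance $\varrho(t)\cos\lambda_jt$. Put
$$X(t)=c_0\int_0^t\zeta(y)dy+\sum_{j=1}^nc_jX_j(t).$$
This process is stationary if $c_0=0$. It satisfies {\bf B}, since
$$\sigma^2(t)=2c_0^2\int_0^t(t-y)\varrho(y)dy+2\sum_{j=1}^nc_j^2\big(1-\varrho(t)\cos\lambda_jt\big).$$
As $\varrho(t)\ln t\to\gamma$, relation (\ref{asym}) holds with
$$\vartheta_0(\tau)=\frac{\sqrt\gamma\,c_0\tau}{\sigma(\tau)},\qquad\vartheta_j(\tau)=\frac{\sqrt\gamma\,c_j(e^{i\lambda_j\tau}-1)}{\sigma(\tau)}.$$
This implies {\bf A3}, so Proposition \ref{P1} and Lemma \ref{explicit} apply. Since $\sigma^2(v)\ln v/v^2\to\gamma c_0^2$, the left-hand side of (\ref{A4}) equals $\max v_0$.

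As $\eta\to0$, we have $\varrho\to1$ uniformly in $t\in[0,b]$ and $\gamma\in[r/2,2r]$. Hence
$$\sigma^2(\tau)\to c_0^2\tau^2+\sum_{j=1}^nc_j^2|e^{i\lambda_j\tau}-1|^2>0,\qquad\sum_{j=0}^nv_j(\tau)-\gamma\to0,$$
uniformly in $\tau\in[a,b]$ and in $\gamma$. For small $\eta$, the intermediate value theorem provides $\gamma=\gamma(\eta)$ with $\max_\tau\sum_jv_j(\tau)=r$, and $\gamma(\eta)\to r$ as $\eta\to0$. With this choice, $\delta(v)\ln v\to r$, and $F_T$ converges uniformly to $F(x)=\E\exp(-e^{-x}W)$, with $W$ as in (\ref{W}). It remains to choose the other parameters.

i). Take $n=1$, $c_0^2=\beta$ and $c_1^2=(1-\beta)/\lambda_1^2$, where $\beta=0$ if $r_0=0$, and $0<\beta<r_0/r$ otherwise. Let first $\eta\to0$ and then $\lambda_1\to0$. Then $v_0\to\beta r$ and $v_1\to(1-\beta)r$ uniformly on $[a,b]$. So {\bf A4} eventually holds with $r_0$, and (\ref{W}) shows that $F\to F_{r,\beta r}$. The convergence is uniform, because the limit is continuous. If $r_0>0$, we finish by taking $\beta$ close to $r_0/r$.

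ii). Take $c_0=0$, $c_1=\dots=c_n=1$ and all $\lambda_j\in[1/b,2/b]$. Then
$$\frac{v_j(\tau)}{v_i(\tau)}=\frac{\sin^2(\lambda_j\tau/2)}{\sin^2(\lambda_i\tau/2)}\le4,\qquad1\le i,j\le n,$$
so that $v_j\le4r/n$ and $\sum_jv_j^2\le4r^2/n$. The variable $e^{-v}I_0(\sqrt{2v}R)$ has mean $1$ and second moment $I_0(2v)\le e^{v^2}$. Hence $\E W=1$ and $\E W^2\le e^{4r^2/n}$. Thus $W\to1$ in $L^2(P)$ as $n\to\infty$, and $F\to\Lambda$ uniformly. \hfill$\Box$

\section{Appendix}

Here are the two known results on Gaussian extremes that were used above. Let $\chi_\tau$ be the tangent field at $(\tau,s)$. This is the Gaussian field on $\R^2$ with $\chi_\tau(0)=0$,
$$\E\chi_\tau(\Delta)=-g(\tau)\psi(\Delta),\qquad\Var\big(\chi_\tau(\Delta)-\chi_\tau(\Delta')\big)=2g(\tau)\psi(\Delta-\Delta').$$
With $\mathcal I_m=\{0,\dots,m-1\}^2$, define
$$h_{\kappa,m}(\tau)=(\kappa m)^{-2}\,\E\exp\max_{\mathbf i\in\mathcal I_m}\chi_\tau(\kappa\mathbf i).$$
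This function is continuous in $\tau$ and bounded by $\kappa^{-2}$.

Part i) of the next theorem is Theorem 2.1 of Tan and Zheng (2019), which rests on Chan and Lai (2006). Part ii) is its discrete version, from Kabluchko (2011); it is also stated in the Appendix of Tan and Zheng. Part iii) is Pickands' lemma for a finite set of points; see Piterbarg (1996). None of them involves {\bf A3}.

\begin{theo}\label{known}
Let {\bf A1--A2} hold, let $q=u^{-2/\alpha}$, and let $u\to\infty$ with $\kappa$ and $m$ fixed.
\begin{itemize}
\item[i)] $P\big(\max_{[a,b]\times[0,1]}\Zb>u\big)\sim q^{-2}\Psi(u)\int_a^bh(\tau)d\tau$.
\item[ii)] The limit $h_\kappa(\tau)=\lim_{m\to\infty}h_{\kappa,m}(\tau)$ exists, is at most $h(\tau)$, and tends to $h(\tau)$ as $\kappa\downarrow0$. Moreover,
$$P\Big(\max_{([a,b]\times[0,1])\cap\kappa q\mathbb Z^2}\Zb>u\Big)\sim q^{-2}\Psi(u)\int_a^bh_\kappa(\tau)d\tau.$$
\item[iii)] Uniformly in bounded $y$ and in $p$ with $p+\kappa q\mathcal I_m\subset[a,b]\times\R$,
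$$P\Big(\max_{\mathbf i\in\mathcal I_m}\Zb(p+\kappa q\mathbf i)>u+y/u\Big)\sim e^{-y}(\kappa m)^2h_{\kappa,m}(\tau)\Psi(u).$$
\end{itemize}
\end{theo}

The second result is Berman's inequality in integral form; see Leadbetter et al.\ (1983, Section 4.2) or Piterbarg (1996).

\begin{theo}\label{berman}
Let $(\xi_i)$ and $(\xi_i')$ be centered Gaussian vectors with unit variances and correlations $\rho_{ij}$ and $\rho_{ij}'$. Then
$$\big|P(\max\xi_i\le u)-P(\max\xi_i'\le u)\big|\le\sum_{i<j}\Big|\int_{\rho_{ij}'}^{\rho_{ij}}\varphi_u(z)dz\Big|,\qquad\varphi_u(z)=\frac{e^{-u^2/(1+z)}}{2\pi\sqrt{1-z^2}}.$$
\end{theo}

For $u>0$, the integral of $\varphi_u$ from $-1$ to $z$ is the probability that two standard normal variables with correlation $z$ both exceed $u$. Considering their sum, we see that it is at most $\Psi(u\sqrt{2/(1+z)})$. Since $e^{y^2/2}\Psi(y)$ is decreasing, it follows that
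\begin{equation}\label{joint}
\Big|\int_{\rho'}^\rho\varphi_u(z)dz\Big|\le\Psi(u)\exp\Big(-\frac{u^2}4\big(1-\max(\rho,\rho')\big)\Big).
\end{equation}

\end{document}
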